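# The Cost of Learning How Diverse a Ranking Should Be

Claude

*Autonomous unpublished manuscript*

**Abstract.** An engine that answers an ambiguous query with a list of $L$ items has two things to learn: which items are best within each of the $M$ topics, and how many slots each topic deserves. Known regret bounds grow with the number $N$ of items and do not separate these tasks. We determine the cost of the second task in the hidden-topic cascade model of Magureanu, Proutiere, Isaksson and Zhang. When items are already sorted within topics, $2\le M\le L$ and $T\ge M$, the minimax regret after $T$ queries is, up to logarithmic factors,
$$M^{2/3}T^{1/3}+M\sqrt{T/L}.$$
This rate does not depend on $N$ and decreases with the list length. It is attained by an algorithm that uses $O(L)$ operations per query, knows no click-through rate, and allows an arbitrary sequence of topics. The lower bound holds even when topics are i.i.d. and every click-through rate is known. In that case the $T^{1/3}$ term disappears if the topic of each query is disclosed afterwards. We also obtain $\tilde O(T^{1/3})$ regret for censored resource allocation with thresholds of non-increasing hazard rate.

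## 1 Introduction

Users who type the same query may want different things, so a good list of results divides its slots among several meanings. Magureanu et al. [1] model this as follows. Each query has a hidden topic, drawn from an unknown distribution $\phi$. The user reads the list from the top and clicks on the first item she finds relevant. The engine sees only this click, if there is one. Two assumptions make the best list easy to compute.

**Assumption 1)** Each item belongs to exactly one topic, which the engine knows.

**Assumption 2)** Users click only on items of their own topic.

The LDR algorithm of [1] has regret $O((N-L)\log T)$, with instance-dependent constants. It explores in two ways, once to sort the items of each topic and once to compare items across topics. The same scaling already occurs with a single topic [2, 3], where diversity plays no role. So the bound leaves open a basic question: *how much regret is due to diversity itself?* To isolate this part, we let the engine start with the sorting done.

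**Assumption 3)** The engine knows the order of the click-through rates (CTRs) within each topic. It need not know their values.

This is the situation of a music service that has a chart for every genre and must blend the charts for a new query.

Three difficulties remain. (i) A query without a click does not tell the engine which topic it failed. (ii) There are still $ML$ unknown CTRs, and the slots whose value is in doubt receive about a $1/L$ fraction of the clicks at best. (iii) We allow an arbitrary sequence of topics, so the click frequency of a slot need not converge.

**Paper organization and contributions.** Section 2 gives the model and the curvature property behind our rates. Section 3 presents the algorithm LTQ (Learning Topic Quotas) and its regret bound, which is proved in Appendix A. Section 4 proves the matching lower bound and shows what changes when topics are disclosed. The table summarizes the results for $2\le M\le L$ and $T\ge M$. A tilde hides powers of $\log(LT)$.

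| The engine knows | Topics of the queries | Minimax regret |
|---|---|---|
| only the topic of each item | i.i.d., hidden | $\Omega(\sqrt{NT})$, already for one topic [4] |
| the order within topics, or even all CTRs | i.i.d. or arbitrary, hidden | $\tilde\Theta(M^{2/3}T^{1/3}+M\sqrt{T/L})$ |
| all CTRs | i.i.d., disclosed after each round | $\tilde\Theta(M\sqrt{T/L})$ for $T\ge L$ |

### 1.1 Related Work

**Diverse Rankings.** For arbitrary users, ranked bandits [5] and online submodular maximization [6, 7] compete with a $1-1/e$ fraction of the best list. CascadeLSB [8] assumes that the topic coverage of each item is given. Oki and Sakaue [9] study $\mathrm M^\natural$-concave objectives, for which greedy selection is exact. They obtain $O(T^{2/3})$ stochastic regret and prove that the adversarial problem is computationally hard. We compete with the best list itself.

**Cascading Bandits.** With one topic, the model is the cascading bandit [2, 3]. Vial et al. [4] show that its minimax regret is $\tilde\Theta(\sqrt{NT})$ when $N/L\ge4$ is an integer and $T\ge N$. Under Assumption 3 the one-topic problem has zero regret. All the regret studied here is therefore caused by the presence of several topics.

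**Resource Allocation with Censored Feedback.** Dividing slots among sorted topics is a discrete form of Koopman's allocation of search effort [10]. In the dark pool problem [11], Agarwal et al. [12] obtain adversarial regret of order $\sqrt T$ for fractional allocations and $T^{2/3}$ for integer ones. Fontaine et al. [13] obtain faster rates for smooth, stationary returns when noisy gradients are observed.

The closest work is by Montanari et al. [14]. There, an arm pays when it is active and its share of a continuous budget exceeds a random threshold. Activations are i.i.d., and the threshold laws belong to a parametric family. They prove an $\Omega(T^{1/3})$ lower bound and an $\tilde O(\sqrt T)$ upper bound, which becomes polylogarithmic under further assumptions. The exponent $1/3$ thus appears in their work as a lower bound.

**Novelty.** We attain the exponent $1/3$, without a parametric form and without stationary arrivals. We also determine the dependence on $M$ and $L$. The algorithm builds on exponentiated gradient updates [15], weight sharing [16], $p$-norm potentials [17], and confidence bounds for monotone functions obtained by minimizing over windows [18]. Our curvature property is a discrete relative of exp-concavity [19]. The main new step is Lemma A.3. It shows that the harm done by slope estimates, measured against any fixed list, depends only logarithmically on the number of unknown CTRs in a topic.

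## 2 Preliminaries

### 2.1 Model

Throughout, $2\le M\le L$. The items of topic $m$ have ranks $1,2,\dots$ and CTRs $\theta_{1m}\ge\theta_{2m}\ge\cdots$. We assume that each topic has at least $L$ items, adding blank items of CTR zero if necessary.

In round $n$ the engine displays $L$ items to a user of topic $m(n)$. She finds each item of this topic relevant with probability equal to its CTR, independently across items and rounds. She clicks on the first relevant item, if any. The engine observes the click and earns one unit for it.

If the top $i$ items of topic $m$ are shown in order, a user of this topic clicks on the last of them with probability
$$a_m(i)=\theta_{im}\prod_{j<i}(1-\theta_{jm}).$$
For real $z\in(0,L]$ put $a_m(z)=a_m(\lceil z\rceil)$, and let
$$s_m(x)=\int_0^x a_m(z)\,dz .$$
A list with $i$ items of topic $m$ satisfies such a user with probability at most $s_m(i)$, with equality for the top $i$ items. The best list is therefore described by an *allocation*, that is, a vector $b\in\mathbb Z_{\ge0}^M$ with $\sum_m b_m=L$.

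For a topic sequence fixed in advance, the regret is
$$R(T)=\max_b\sum_{n=1}^T s_{m(n)}(b_{m(n)})-\mathbb E[\text{number of clicks}].$$
For i.i.d. topics of law $\phi$ we use the regret of [1],
$$R_\phi(T)=T\mu^\star-\mathbb E[\text{number of clicks}],\qquad \mu^\star=\max_b\sum_m\phi_ms_m(b_m).$$
It is at most the average of $R(T)$ over the topic sequence. As in [1], we call $\nu_{im}=\phi_ma_m(i)$ a *success rate*.

### 2.2 Diminishing Returns Within a Topic

Sorted items have decreasing marginal values, and the decrease cannot be arbitrarily slow. We drop the index $m$.

**Lemma 2.1.** *(a) The function $a$ is non-increasing. If $a(i+1)>0$ for an integer $i\ge1$, then $1/a(i+1)\ge 1/a(i)+1$.*

*(b) For $0<x<b\le L$ and $0<\rho\le 1/2$,*
$$s(b)-s(x)-(1-\rho)\,a(x)(b-x)\le\min\big\{\rho\,a(x)+2\rho^2,\ \rho\,(s(b)-s(x))\big\}.$$

**Proof.** Since $\theta_{i+1}\le\theta_i$ and $a(i)\le\theta_i$,
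$$a(i+1)\le a(i)(1-\theta_i)\le a(i)(1-a(i))\le \frac{a(i)}{1+a(i)}.$$
This gives (a).

For (b), let $g=a(x)$; the case $g=0$ is trivial. The left side equals $\int_x^b\big(a(z)-(1-\rho)g\big)dz$. The integrand is at most $\rho a(z)$, which gives the second bound. It is also at most $\rho g$, and it is positive only at ranks $i$ with $1/g\le 1/a(i)<1/((1-\rho)g)$. By (a) there are at most $1+2\rho/g$ such ranks. This gives the first bound. $\square$

By (a), $\mu^\star$ is the sum of the $L$ largest success rates. The success rates sum to at most one, so the $L$-th largest is at most $1/L$.

## 3 The LTQ Algorithm and its Regret

### 3.1 Learning Slopes up to a Relative Error

LTQ maintains a fractional quota $x_m$ for each topic and moves slots towards topics with a large slope $a_m(x_m)$. By Lemma 2.1(b), underestimating a slope by a fraction $\varepsilon$ costs only $O(\varepsilon^2+\varepsilon a_m(x_m))$ per round. LTQ accepts this loss and in return pays only $\tilde O(1/\varepsilon)$ per topic for learning.

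**Reference clicks.** The engine does not know how many users of topic $m$ it has served. It uses clicks on the leading items of the topic as a clock. The number of clicks on a lower item per tick of this clock estimates a quantity that depends on the CTRs alone.

**Pooling.** A single slot receives too few clicks to be estimated separately. Since $a_m$ is non-increasing, its average over any window ending at the current quota bounds the slope from above. LTQ uses the window that gives the smallest bound.

### 3.2 Detailed Implementation

The algorithm takes the horizon $T$ and a parameter $\varepsilon\in(0,1/16]$. Put
$$\beta=\ln(4LT),\qquad p=\beta/\varepsilon,\qquad B=8\beta/\varepsilon .$$

**Slope estimates.** Let $x=x_m(n)$ be the quota of topic $m$ in round $n$. If $x\le1$, a *reference click* in topic $m$ is a click on its first item, and we set $\ell_m(n)=1/x$.

If $x>1$, the *scale* of the topic is the number $r\in\{1,2,4,\dots\}$ with $r<x\le2r$. A reference click is then a click on one of its first $r$ items. Consider the earlier rounds $t<n$ with $x_m(t)\in(r,2r]$. For integers $0\le j<i\le\min(2r,L)$, define:

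- $C(j,i)$, the number of these rounds with a click on an item of topic $m$ whose rank lies in $(j,i]$;
- $D(j,i)$, the sum of $(\min(x_m(t),i)-j)_+$ over those of these rounds that had a reference click in topic $m$.

With $i=\lceil x\rceil$, and reading a division by zero as $+\infty$, set
$$\ell_m(n)=\min\Big\{\frac1r,\ \min_{0\le j<i}\frac{(1-3\varepsilon)\,C(j,i)+B}{D(j,i)}\Big\}.\tag{1}$$
In both cases $\ell_m(n)\,x_m(n)\le2$.

**Algorithm 1: LTQ (Learning Topic Quotas).** Start with $q=(1/M,\dots,1/M)$ and $\Phi=4pM$. In each round $n$:

1. *Display.* Set $x(n)=Lq$. Draw $U$ uniformly in $[0,1)$ and let
$$X_m=\Big\lfloor U+\sum_{j\le m}x_j(n)\Big\rfloor-\Big\lfloor U+\sum_{j<m}x_j(n)\Big\rfloor .$$
Show the top $X_m$ items of every topic $m$, in order within each topic.
2. *Estimate.* If there is a reference click, say in topic $m$, set $\hat g_n=\ell_m(n)$. Otherwise set $\hat g_n=0$ and skip step 3.
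3. *Update the quotas.* Compute
$$\gamma=\frac{4pM}{\Phi},\qquad \xi=q_m\big(e^{pL\hat g_n/\Phi}-1\big),\qquad Z=1+(1+\gamma)\xi .$$
Then set
$$q_j\leftarrow\frac{q_j+\xi\,\mathbb 1[j=m]+\xi\gamma/M}{Z}\quad\text{for all }j,\qquad \Phi\leftarrow\Phi Z^{1/p}.$$
4. *Record* the click, if any, in the counters.

Step 1 is systematic sampling. It gives $\sum_mX_m=L$, $X_m\in\{\lfloor x_m\rfloor,\lceil x_m\rceil\}$ and $\mathbb EX_m=x_m$. Hence a user of topic $m$ clicks with probability exactly $s_m(x_m)$. Both $C$ and $D$ are sums of per-rank counters, so a round takes $O(L)$ arithmetic operations.

### 3.3 Regret under LTQ

**Theorem 3.1.** *There is a universal constant $c$ such that, for all sorted CTRs, every topic sequence and every $\varepsilon\in(0,1/16]$, LTQ satisfies*
$$R(T)\le c\Big(\frac{M\beta^3}{\varepsilon}+\varepsilon^2T+\frac{\varepsilon MT}{L}\Big).\tag{2}$$
*With $\varepsilon=\min\{1/16,\ \beta(M/T)^{1/3},\ (\beta^3L/T)^{1/2}\}$,*
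$$R(T)\le c\big(\beta^2M^{2/3}T^{1/3}+\beta^{3/2}M\sqrt{T/L}\big).\tag{3}$$
*Suppose moreover that topics are i.i.d., and that the $(L+1)$-th largest success rate is at most $1-\Delta$ times the $L$-th, where $\Delta\in(0,1]$. Then the choice $\varepsilon=\Delta/16$ gives*
$$R_\phi(T)\le cM\beta^3/\Delta.\tag{4}$$

*Sketch of proof.* Fix an allocation $b$. The quota update has linearized regret $O(M\beta^2/\varepsilon)$ against $b$, provided that gains from raising a quota are discounted by a factor $1-2\varepsilon$ (Lemma A.1). It remains to compare estimated and true slopes.

When $x_m<b_m$, only underestimation hurts. The estimates are never too small by more than a fraction $6\varepsilon$ (Lemma A.2), so Lemma 2.1(b) gives the last two terms of (2). When $x_m>b_m$, only overestimation hurts. Each harmful round then adds evidence to a window in (1), and this limits the total harm to $O(\beta^3/\varepsilon)$ per topic (Lemma A.3). The full proof is in Appendix A.

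Letting $L$ grow gives a result for continuous budgets, in a model of the type studied in [14]. In each round a unit budget is split among $M$ arms. Each arm is active or inactive according to an arbitrary pattern fixed in advance. Arm $m$ also draws an independent threshold from an unknown law $F_m$ on $(0,\infty)$. An active arm whose threshold is at most its share pays one unit and reveals the threshold. The other arms pay nothing and reveal nothing.

**Corollary 3.2.** *Suppose that each $F_m$ has a non-increasing hazard rate, as exponential laws do. Then regret $O(M^{5/3}T^{1/3}\log^2(2MT))$ against the best fixed split is achievable, uniformly over the laws and the activation pattern.*

**Proof.** Cut the budget into $L=(M+1)T$ equal units. Let $\theta_{im}$ be the probability that the threshold of arm $m$ is at most $i/L$, given that it exceeds $(i-1)/L$. These numbers are non-increasing in $i$, and $s_m(i)=F_m(i/L)$. Add one blank topic whose CTRs are zero.

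In each round, play the split $X/L$ proposed by LTQ and report to it the outcome of one uniformly chosen arm. LTQ then faces a query of that arm's topic if the arm is active, and of the blank topic otherwise. The true expected reward is $M$ times the simulated one, for LTQ and for any fixed allocation.

Given a split $z$, take $b_m=\lceil(L-M)z_m\rceil$ and give the remaining units to the blank topic. Each $F_m$ is concave, so $s_m(b_m)\ge(1-M/L)F_m(z_m)$. Replacing $z$ by $b$ thus loses at most $M^2T/L\le M$ in total. Now apply (3). $\square$

## 4 Regret Lower Bound

Both terms of (3) are necessary, even when the only unknown is the topic distribution.

**Theorem 4.1.** *There is a universal constant $c'>0$ with the following properties.*

*(a) If $T\ge M$, there are sorted CTRs such that every policy, even one that knows them, has $R_\phi(T)\ge c'M^{2/3}T^{1/3}$ for some $\phi$.*

*(b) If $T\ge L$, the same holds with the bound $c'M\sqrt{T/L}$, even if $m(n)$ is disclosed after each round.*

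For $M\le T<L$ we have $M\sqrt{T/L}\le M\le M^{2/3}T^{1/3}$. So (3) is optimal up to a factor $O(\beta^2)$ for every $T\ge M$.

Disclosing the topic after each round is one of the two services of the Oracle used in the lower bound of [1]. Part (a) does not survive it.

**Proposition 4.2.** *Suppose that the CTRs are known, and that topics are i.i.d. and disclosed after each round. Playing the best allocation for the empirical topic distribution gives $R_\phi(T)=O(M\log(2T)+M\sqrt{T/L})$.*

With known CTRs, the term $M^{2/3}T^{1/3}$ is therefore the price of not knowing what the users who did not click were looking for.

### 4.1 Proof of Theorem 4.1

We use Assouad's method. Form $J=\lfloor M/2\rfloor\ge M/3$ pairs of topics, and give a leftover topic probability zero. Instances are indexed by $\omega\in\{\pm1\}^J$. Write $\omega^j$ for $\omega$ with its $j$-th sign reversed, and $\mathbb P_\omega$ for the law of the whole interaction. Items not mentioned below have CTR zero and are not counted.

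We use the chain rule for relative entropy, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound
$$\mathrm{KL}(P\|P')\le\sum_o\frac{(P(o)-P'(o))^2}{P'(o)}.\tag{5}$$

**Part (a).** Put
$$k=\lceil L/J\rceil\le 2L/J,\qquad \delta=\tfrac18(J/T)^{1/3},\qquad \theta=\frac{\delta}{2k}.$$
Each paired topic has $L$ items of CTR $\theta$. The two topics of pair $j$, denoted $j+$ and $j-$, have probabilities $(1\pm\omega_j\delta)/(2J)$.

*Regret of a list.* Spread $L$ items over the $J$ more frequent topics, with at most $k$ in each. Since $s(x)\ge\theta x(1-\theta x/2)$ for integer $x$,
$$\mu^\star\ge\frac{\theta L}{2J}(1+\delta)(1-\delta/4)\ge\frac{\theta L}{2J}(1+\delta/2).$$
Now take any list, and let it contain $x_{j\pm}$ items of topic $j\pm$. In units of $\theta/(2J)$, the $i$-th displayed item of that topic earns $(1\pm\omega_j\delta)(1-\theta)^{i-1}$. This is at most $1\pm\omega_j\delta$. For $i>2k$ it is also at most $(1+\delta)e^{-\delta}\le1$. Hence the regret of the list is at least
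$$\frac{\theta\delta}{2J}\Big(\frac L2-\sum_j\omega_jy_j\Big),\qquad y_j=\min(x_{j+},2k)-\min(x_{j-},2k).\tag{6}$$

*Information.* Compare one round under $\omega$ and $\omega^j$ using (5). The topic probabilities in pair $j$ change by $\delta/J$ and are at least $1/(4J)$. So each displayed item of this pair contributes at most $4\delta^2\theta/J$.

The probability of no click is at least $1-(1+\delta)\theta L/(2J)\ge1/2$. Its squared change is
$$(\delta/J)^2\big(s(x_{j+})-s(x_{j-})\big)^2\le(\delta/J)^2\,\theta\,(x_{j+}+x_{j-}).$$
The round therefore contributes at most $6\delta^2\theta(x_{j+}+x_{j-})/J$. Summing over pairs and rounds,
$$\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le6\delta^2\theta LT/J\le3\delta^3T .$$

*Conclusion.* Let $\bar y_j\in[-2k,2k]$ be the time average of $y_j$. Average over uniform $\omega$ and pair $\omega$ with $\omega^j$. Pinsker's inequality and Cauchy–Schwarz give
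$$\operatorname*{avg}_\omega\sum_j\omega_j\,\mathbb E_\omega\bar y_j\le2k\operatorname*{avg}_\omega\sum_j\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\le4L\sqrt{\frac{3\delta^3T}{2J}}\le\frac L4 .$$
By (6), the average regret is at least
$$\frac{T\theta\delta L}{8J}\ge \frac{T\delta^2}{32}=\frac{J^{2/3}T^{1/3}}{2048}.$$

**Part (b).** Choose integers $k_j\in\{\lfloor L/J\rfloor,\lceil L/J\rceil\}$ with sum $L$. Put
$$\bar a=\frac J{6L},\qquad \lambda=\frac{\bar a}{J(1+\bar a)}\in\Big[\frac1{7L},\frac1{6L}\Big],\qquad\delta=\tfrac14\sqrt{L/T}.$$
Pair $j$ has a *narrow* topic with one item of CTR $1$, and a *broad* topic with $k_j$ items of CTR $\theta_j$. We choose $\theta_j\in(0,1/k_j]$ so that
$$\theta_j(1-\theta_j)^{k_j-1}=\bar a .$$
This is possible because the left side is at least $1/(ek_j)\ge\bar a$ at $\theta_j=1/k_j$. The narrow topic has probability $\lambda(1+\omega_j\delta)$, and the broad topic has the rest of the mass $1/J$.

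*Regret of a list.* The narrow item has success rate $\lambda(1+\omega_j\delta)$. The last broad item has success rate $\lambda(1-\omega_j\delta\bar a)$. Every earlier broad item has success rate at least $\lambda(1-\delta\bar a)/(1-\theta_j)\ge\lambda$, because $\theta_j\ge\bar a$.

Thus exactly $k_j$ success rates in pair $j$ are at least $\lambda$, and exactly $L$ are in total. Any list loses at least $|\nu-\lambda|$ for each rate $\nu\ge\lambda$ that it omits and each rate $\nu<\lambda$ that it includes. In particular, it loses $\lambda\delta$ for every pair on which it *errs*, meaning that it shows the narrow item when $\omega_j=-1$ or omits it when $\omega_j=1$.

*Information and conclusion.* Given the topic and the list, the click does not depend on $\omega$. All paired topics have probability at least $\lambda/2$. So even with disclosed topics, (5) gives
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le16\lambda\delta^2T\le1/6 .$$
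The total variation distance is then at most $1/2$. Averaged over $\omega$, the policy errs on each pair in each round with probability at least $1/4$. The average regret is at least $\lambda\delta JT/4\ge M\sqrt{T/L}/336$. $\square$

### 4.2 Proof of Proposition 4.2

Let $\hat\phi$ be the empirical topic distribution after $n$ rounds. Put $\eta_m=|\hat\phi_m/\phi_m-1|$, with $\eta_m=0$ if $\phi_m=0$. Then $\mathbb E[\eta_m^2\phi_m]\le1/n$. Let $\lambda\le1/L$ be the $L$-th largest success rate.

Let $S$ be the symmetric difference of the optimal list and the empirically optimal list. The regret of the latter equals $\sum_S|\nu_{im}-\lambda|$. By empirical optimality it is also at most $\sum_S\eta_m\nu_{im}$. Taking twice the second expression minus the first, the regret is at most
$$\sum_m\sum_i\big(2\eta_m\nu_{im}-|\nu_{im}-\lambda|\big)_+ .$$

If $\eta_m>1/4$, the inner sum is at most $2\eta_m\phi_m\le8\eta_m^2\phi_m$.

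If $\eta_m\le1/4$, a positive term requires $|1-\lambda/\nu_{im}|<2\eta_m$. This forces $\lambda>0$ and $\nu_{im}\le\min(2\lambda,\phi_m)$. It also confines $1/\nu_{im}$ to an interval of length $4\eta_m/\lambda$. By Lemma 2.1(a), at most $1+4\eta_m\phi_m/\lambda$ terms are positive. The inner sum is therefore at most $2\eta_m\sqrt{2\lambda\phi_m}+16\eta_m^2\phi_m$.

The expected regret of round $n+1$ is thus at most $M\big(16/n+\sqrt{8/(nL)}\big)$. Summing over $n$ proves the claim. $\square$

## 5 Conclusion

The dependence of the regret on the catalog size comes entirely from sorting items within topics. Once they are sorted, learning how many slots to give each topic costs $\tilde\Theta(M^{2/3}T^{1/3}+M\sqrt{T/L})$. Knowing the CTR values does not improve this rate, and adversarial topics do not worsen it. We leave open the exact logarithmic factors, the case $M>L$, and the effect of errors in the supplied order.

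## A Proof of Theorem 3.1

Fix the topic sequence and an allocation $b$. Write $x_n=x_{m(n)}(n)$, $b_n=b_{m(n)}$ and $\ell_n=\ell_{m(n)}(n)$. All three are determined by the history before round $n$.

### (i) The quota update

**Lemma A.1.** *On every sample path,*
$$\sum_n\hat g_n\big[(b_n-x_n)-2\varepsilon(b_n-x_n)_+\big]\le14pM\beta,\qquad \sum_n\hat g_n\le8pM+\frac{16MT}L .$$

**Proof.** Put $G_n=L\hat g_n$, $u_n=x_n/L$ and $v_n=b_n/L$, so that $u_nG_n\le2$. Let $\Phi_n$ and $\gamma_n=4pM/\Phi_n$ be the values at the start of round $n$. Skipping step 3 is the same as executing it with $\hat g_n=0$. The sequence $\gamma_n$ starts at $1$ and is non-increasing.

*A floor on the quotas.* We claim that $q_j(n)\ge\gamma_n/(2M)=2p/\Phi_n$ for all $j$. This holds for $n=1$. Each update replaces $q$ by a convex combination of $q$ and a probability vector whose entries are at least $\gamma_n/(M(1+\gamma_n))\ge\gamma_n/(2M)$. The claim follows by induction. Together with $u_nG_n\le2$, it gives $pG_n/\Phi_n\le1$.

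*Growth of $\Phi$.* We have $Z^{1/p}\le1+(Z-1)/p$, and $e^y-1\le y+y^2$ on $[0,1]$. Hence
$$\Phi_{n+1}-\Phi_n\le(1+\gamma_n)\,u_nG_n\Big(1+\frac{pG_n}{\Phi_n}\Big)\le u_nG_n+2p\frac{G_n}{\Phi_n}+8pM\frac{u_nG_n}{\Phi_n}.\tag{7}$$
The middle expression is at most $8$. So $\Phi_{T+1}\le\Phi_1+8T\le2T\Phi_1$. By the floor, $q_j(n)\ge1/(4MT)\ge e^{-\beta}$, and therefore
$$q_j(n)^{1/p}\ge e^{-\varepsilon}\ge1-\varepsilon.\tag{8}$$

*Two telescoping sums.* Let $A_j(n)=\Phi_n\,q_j(n)^{1/p}\le\Phi_n$. The factor $Z$ cancels in the update of $A_j$, so every $A_j$ is non-decreasing. For $m=m(n)$,
$$A_m(n+1)\ge A_m(n)\,e^{G_n/\Phi_n}\ge A_m(n)+G_nu_n^{1/p}.\tag{9}$$
The first inequality in (9) gives
$$\sum_n\frac{G_n}{\Phi_n}\le\sum_j\ln\frac{A_j(T+1)}{A_j(1)}\le M\ln(2MT)\le M\beta .$$
By convexity of the exponential, $Z\ge1-u_n+u_ne^{pG_n/\Phi_n}\ge e^{pu_nG_n/\Phi_n}$. Hence
$$\sum_n\frac{u_nG_n}{\Phi_n}\le\ln\frac{\Phi_{T+1}}{\Phi_1}\le\beta .$$
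Summing (7) now yields
$$\Phi_{T+1}\le\sum_nu_nG_n+14pM\beta.\tag{10}$$

*Comparison with $b$.* By (9) and Hölder's inequality,
$$\sum_nG_nu_n^{1/p}v_n^{1-1/p}\le\Phi_{T+1}\sum_jq_j(T+1)^{1/p}(b_j/L)^{1-1/p}\le\Phi_{T+1}.\tag{11}$$
If $v_n\le u_n$, then $u_n^{1/p}v_n^{1-1/p}\ge v_n$. On $[u_n,1]$, the derivative of $v\mapsto u_n^{1/p}v^{1-1/p}$ is at least $(1-1/p)(1-\varepsilon)\ge1-2\varepsilon$, by (8). So in all cases
$$u_n^{1/p}v_n^{1-1/p}-u_n\ge(v_n-u_n)-2\varepsilon(v_n-u_n)_+ .$$
With (10) and (11), this proves the first claim.

Finally, (8) and (9) give $(1-\varepsilon)\sum_nG_n\le M\Phi_{T+1}\le M(4pM+8T)$. Dividing by $(1-\varepsilon)L$ and using $M\le L$ proves the second claim. $\square$

### (ii) Concentration of the counters

A topic with $\theta_{1m}=0$ produces no clicks and no regret, so we ignore such topics from now on.

Fix a topic $m$ and a scale $r$, and put $\alpha(z)=a_m(z)/s_m(r)$. For a window $(j,i]$ and a round $t$ with $x_m(t)\in(r,2r]$, let
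$$w_t=\int_j^i\alpha(z)\,\mathbb 1[z\le x_m(t)]\,dz .$$
By concavity of $s_m$, we have $w_t\le x_m(t)/r\le2$. Let $W(j,i)$ be the sum of $w_t$ over the rounds that enter $D(j,i)$.

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following holds in every round with $x_n>1$. For the topic $m(n)$ at its current scale, and $i=\lceil x_n\rceil$,*
$$\ell_n\ge(1-6\varepsilon)\,\alpha(x_n),\qquad \ell_nD(j,i)-W(j,i)\le2B\quad\text{for all }0\le j<i.\tag{12}$$

**Proof.** Fix $m,r,j,i$. The counters $C$ and $W$ can change only in rounds $t$ with $m(t)=m$ and $x_m(t)\in(r,2r]$. In such a round, a click in the window has probability $s_m(r)w_t$, and a reference click has probability $s_m(r)$. So the increments of $C$ and $W$ lie in $[0,2]$ and have the same conditional mean $\mu_t=s_m(r)w_t$. Set $\mu_t=0$ in all other rounds.

A variable $Y\in[0,2]$ of mean $\mu$ has $\mathbb EY^2\le2\mu$, and hence
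$$\mathbb Ee^{\varepsilon Y}\le e^{\varepsilon(1+2\varepsilon)\mu},\qquad\mathbb Ee^{-\varepsilon Y}\le e^{-\varepsilon(1-\varepsilon)\mu}.$$
Apply the maximal inequality for nonnegative supermartingales four times. Except with probability $4e^{-\varepsilon B/2}=4e^{-4\beta}$, both $C$ and $W$ lie at all times in the interval
$$\Big[(1-\varepsilon)\sum_t\mu_t-\frac B2,\ \ (1+2\varepsilon)\sum_t\mu_t+\frac B2\Big].$$
There are at most $L^4$ choices of $(m,r,j,i)$, and $4L^4e^{-4\beta}\le1/T$. Let $\mathcal E$ be the event that no choice fails.

Since $(1-3\varepsilon)(1+2\varepsilon)\le1-\varepsilon$, on $\mathcal E$ we have
$$(1-3\varepsilon)C\le W+B,\qquad(1-3\varepsilon)W\le C+B .$$
The first inequality and (1) give the second claim of (12). The second inequality and the monotonicity of $\alpha$ give
$$(1-3\varepsilon)C+B\ge(1-3\varepsilon)^2\,W\ge(1-6\varepsilon)\,\alpha(x_n)D .$$
Also $1/r\ge\alpha(x_n)$, because $s_m(r)\ge r\,a_m(x_n)$. So every term in (1) is at least $(1-6\varepsilon)\alpha(x_n)$. $\square$

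### (iii) The total overestimation

Fix a topic $m$, and in this step write $b$ for $b_m$. Let $\mathcal T_m$ be the set of rounds that have a reference click in topic $m$ and satisfy $x_n>\max(1,b)$. For $n\in\mathcal T_m$, with $\alpha$ taken at the scale $r_n$ of that round, define
$$E_n=\int_b^{x_n}(\ell_n-\alpha(z))\,dz,\qquad P_n=\int_b^{x_n}(\ell_n-\alpha(z))_+\,dz .$$
Since $\ell_n\le1/r_n$,
$$E_n\le P_n\le\min(2,\ x_n-b).\tag{13}$$

**Lemma A.3.** *On $\mathcal E$, we have $\sum_{n\in\mathcal T_m}E_n=O(B\beta^2)$, with a universal constant.*

**Proof.** Rounds with $E_n\le1/T$ contribute at most $1$ in total. Call the other rounds of $\mathcal T_m$ *costly*.

*Step 1: earlier rounds constrain $\ell_n$.* Let $n$ be costly and $i=\lceil x_n\rceil$. Since $P_n>0$, there is a first rank $j+1\le i$ with $\alpha(j+1)<\ell_n$. The function $\ell_n-\alpha$ is nonpositive on $(0,j]$ and positive on $(j,i]$. Therefore
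$$\ell_nD(j,i)-W(j,i)=\sum_t\int_0^{\min(x_t,i)}(\ell_n-\alpha)_+ ,$$
where $t$ ranges over the earlier reference clicks of topic $m$ at scale $r_n$. By (12),
$$\sum_{t\in\mathcal T_m:\ t<n,\ r_t=r_n}\ \int_b^{\min(x_t,x_n)}(\ell_n-\alpha)_+\le2B.\tag{14}$$

*Step 2: costly estimates lie in a short interval.* For a costly round $n$, choose $h,\tau\in\{2^k:k\in\mathbb Z\}$ such that
$$2h\le x_n-b<4h,\qquad \tau\le P_n<2\tau .$$
Call $(r_n,h,\tau)$ the *type* of the round. Put $\alpha_0=\alpha(b+h)$, which depends only on the type.

If $\ell_n\ge\alpha_0$, integrating over $(b+h,b+2h]$ gives $P_n\ge h(\ell_n-\alpha_0)$. If $\ell_n<\alpha_0$, then $E_n>0$ gives
$$P_n>\int_b^{x_n}(\alpha-\ell_n)_+\ge\int_b^{b+h}(\alpha-\ell_n)_+\ge h(\alpha_0-\ell_n).$$
In both cases $|\ell_n-\alpha_0|<2\tau/h$.

*Step 3: each type costs $O(B)$.* By Step 2, the costly rounds of one type can be split into $32$ groups, within each of which the values $\ell_n$ differ by at most $\tau/(8h)$. Let $n$ be the last round of a group, and let $t$ be an earlier one.

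If $x_t\ge x_n$, the term of $t$ in (14) equals $P_n\ge\tau$. Otherwise it is at least
$$P_t-|\ell_n-\ell_t|\,(x_t-b)\ge\tau-\frac{\tau}{8h}\cdot4h=\frac\tau2 .$$
By (14), the group has at most $1+4B/\tau$ rounds. Each has $E_n<2\tau$, and $\tau\le2$. So the group contributes at most $8B+4$.

*Step 4: there are $O(\beta^2)$ types.* By (13), a costly round has $1/T<P_n\le2$ and $1/T<x_n-b\le L$. Hence each of $r_n$, $h$ and $\tau$ takes $O(\beta)$ values. Both $r_n$ and $h$ are non-decreasing functions of $x_n$, so the pair $(r_n,h)$ also takes only $O(\beta)$ values. Together with Step 3, this proves the lemma. $\square$

### (iv) Putting the bounds together

In round $n$, write $s$ and $a$ for $s_{m(n)}$ and $a_{m(n)}$. Let $g_n$ be the conditional mean of $\hat g_n$ given the past. If $x_n\le1$, then $g_n=a(x_n)$. Otherwise $g_n=s(r_n)\ell_n$. By (12), on $\mathcal E$ we have
$$g_n\ge(1-6\varepsilon)\,a(x_n)\ge a(x_n)/2\qquad\text{for all }n.\tag{15}$$

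The regret against $b$ is $\mathbb E\sum_n\big(s(b_n)-s(x_n)\big)$. Define $Q_n$ by
$$s(b_n)-s(x_n)=g_n\big[(b_n-x_n)-2\varepsilon(b_n-x_n)_+\big]+Q_n .$$
By Lemma A.1, the first terms on the right sum to at most $14M\beta^2/\varepsilon$ in expectation. It remains to bound the $Q_n$, which vanish when $x_n=b_n$.

*Rounds with $x_n>b_n$.* Here $Q_n=\int_{b_n}^{x_n}(g_n-a(z))\,dz$. This is zero if $x_n\le1$. Otherwise it is the conditional mean of $E_n\mathbb 1[n\in\mathcal T_{m(n)}]$. We use Lemma A.3 on $\mathcal E$ and (13) outside it. These rounds contribute at most
$$O(MB\beta^2)+2T\,\mathbb P(\mathcal E^c)=O(M\beta^3/\varepsilon).$$

*Rounds with $x_n<b_n$.* Here $Q_n\le1$ always, so $\mathcal E^c$ contributes at most $1$. On $\mathcal E$, (15) gives $(1-2\varepsilon)g_n\ge(1-8\varepsilon)a(x_n)$. Lemma 2.1(b) with $\rho=8\varepsilon$, followed by $a(x_n)\le2g_n$, yields
$$Q_n\le\min\big\{16\varepsilon g_n+128\varepsilon^2,\ \ 8\varepsilon\,(s(b_n)-s(x_n))\big\}.\tag{16}$$
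By Lemma A.1, $\mathbb E\sum_ng_n\le8pM+16MT/L$. Using the first bound in (16), these rounds contribute at most
$$1+128M\beta+256\,\varepsilon MT/L+128\,\varepsilon^2T .$$
Since $b$ was arbitrary, this proves (2).

*Proof of (3).* Substituting the stated $\varepsilon$ in (2) gives (3) with an extra term $O(M\beta^3)$. If $T\ge M\beta^3$, then $M\beta^3\le\beta^2M^{2/3}T^{1/3}$, so this term is absorbed. If $T<M\beta^3$, then directly $R(T)\le T\le\beta^2M^{2/3}T^{1/3}$.

*Proof of (4).* Let $b$ be an optimal allocation for $\phi$, and let $\lambda$ be the $L$-th largest success rate. For a quota vector $x$, put
$$Y(x)=\sum_m\phi_m\big(s_m(b_m)-s_m(x_m)\big)_+,\qquad y=\sum_m(b_m-x_m)_+=\sum_m(x_m-b_m)_+ .$$
The slots that $x$ lacks relative to $b$ are worth $Y(x)\ge\lambda y$. The slots that it holds in their place are worth at most $(1-\Delta)\lambda y$. So playing $x$ has regret at least $\Delta Y(x)$.

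Now use the second bound in (16) and average over the topic sequence. Since $m(n)$ is independent of $x(n)$,
$$R_\phi(T)\le O(M\beta^3/\varepsilon)+8\varepsilon\,\mathbb E\sum_nY(x(n))\le O(M\beta^3/\varepsilon)+\frac{8\varepsilon}{\Delta}R_\phi(T).$$
Taking $\varepsilon=\Delta/16$ and rearranging proves (4). $\square$
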